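\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{question}{Key Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fmax}{\bar{f}}
\newcommand{\fmin}{\underline{f}}
\newcommand{\nn}{\nonumber\\}

\begin{document}

\title{A Short Proof of the Sample Complexity Bound for Timely Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device that sends status updates through shared edge nodes needs to find, from few trials, the node with the lowest average age of information (AoI). Zhou, Tan and Zhang modeled this task as best arm identification in a restless bandit, proposed an age-aware LUCB algorithm, and bounded its sample complexity in terms of gaps, stationary probabilities and hitting times. We give a short, self-contained proof of their bound, with the same algorithm, confidence radius and exploration constant. It rests on three observations. The retained samples form closed loops, so one telescoping martingale controls the estimates. Rounds can be counted by the pair of arms they sample, so no elimination threshold is needed. The best arm keeps moving while other arms are played, so its return times measure the whole run. No Markov chain concentration theorem is imported, and the bound holds in unconditional expectation with an explicit leading constant.
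\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}
Monitoring and control applications act on status updates that lose value as they grow old. The \textit{age of information (AoI)} measures this staleness~\cite{kaul}. When updates are processed at shared edge nodes, their delays depend on background traffic, which keeps changing at every node, observed or not.

Zhou, Tan and Zhang~\cite{ztz} cast the search for the node of least average AoI as best arm identification (BAI) in a restless multi-armed bandit. Their algorithm runs LUCB~\cite{lucb} on regeneration cycles. Their main result~\cite[Theorem~1]{ztz} is that, at confidence $1-\delta$, its number of samples $\tau_\delta$ satisfies
\begin{align}\label{eq:target}
\E[\tau_\delta]=\mathcal{O}\bigg(\sum_{a:\Lambda_a>0}
\frac{1/\mu_a^{\min}+\Psi_a^{\max}}{\Lambda_a^2}
\log\frac{1}{\delta\bar\mu}\bigg)
\end{align}
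as $\delta\to0$. Here $\Lambda_a$, $\mu_a^{\min}$ and $\Psi_a^{\max}$ are the optimality gap, the least stationary probability and the largest mean hitting time of arm $a$, and $\bar\mu$ is a lower bound on all stationary probabilities.

The argument in~\cite{ztz} has several layers. It splits the cost into two parts and applies to each a Chernoff bound of Lezaud~\cite[Theorem~3.3]{lezaud}, which rests on perturbation theory for linear operators. It then corrects for the initial distribution and eliminates arms against a midpoint threshold.

Writing that argument out in full would add further layers. Lezaud's bound concerns a function of one state and a one-step spectral gap, whereas the cost involves two consecutive states and the radius uses the pseudo spectral gap. The error levels $\delta/(jK)$ in~\cite[Appendix~A]{ztz} are not summable over the sample count $j$. Finally, the passage from elimination to \eqref{eq:target} is only indicated, and it must pay for the best arm, which is absent from the sum. We therefore ask:
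\begin{question}
Can the bound \eqref{eq:target} be proved briefly and from first principles, without changing the algorithm?
\end{question}

\subsection{Contributions}
We show that it can. The proof has three parts.
\begin{itemize}
\item \textit{Closed Loops}: A martingale built from a Perron eigenvector handles the whole cost at once. The eigenvector cancels around each regeneration cycle, and its eigenvalue is bounded by completing a square. This replaces Lezaud's theorem, the splitting of the cost and the initial-distribution correction (Proposition~\ref{prop:conc}).
\item \textit{Counting by Pairs}: Two arms that have been sampled together $i$ times have at least $i$ samples each. This replaces the midpoint threshold and the notion of an active arm, and it bounds the number of blocks of each suboptimal arm separately (Lemma~\ref{lem:pairs}).
\item \textit{The Best Arm as a Clock}: The visits of the best arm to its regenerative state, seen or unseen, number at most twice the pulls of the other arms. This explains why \eqref{eq:target} sums over suboptimal arms only (Lemma~\ref{lem:clock}).
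\end{itemize}
As in~\cite{ztz}, the theorem concerns one run of age-aware LUCB at a fixed Dinkelbach variable, in particular at the optimal value $\gamma^*$. Corollary~\ref{cor:ratio} adds a variant that does not need $\gamma^*$. The lower bound of~\cite{ztz} is a separate result, which we do not revisit.

\section{Related Work}
We draw on two bodies of work, one on bandits and one on concentration for Markov chains.

\subsection{Best Arm Identification and Restless Bandits}
LUCB and its analysis through a midpoint threshold are due to Kalyanakrishnan \textit{et al.}~\cite{lucb}. Sampling restless arms in regeneration cycles, and the bound \eqref{eq:block} on the length of a block, are due to Tekin and Liu~\cite{tekin}. Restless BAI for mean rewards is studied in~\cite{karthik1,karthik2}. Counting the rounds in which a confidence interval fails goes back at least to~\cite{auer}. From Jourdan and Degenne~\cite{jourdan}, who treat a different sampling rule, we take the idea of using intervals free of $\delta$ to show that the leader is wrong only logarithmically often. Comparing a stopping time with the number of visits to a state is a device of Anantharam \textit{et al.}~\cite[Lemma~2.1]{avw}. \textit{The only earlier argument for \eqref{eq:target} that we know of is the one in~\cite{ztz}.}

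\subsection{Concentration for Markov Chains}
Paulin~\cite{paulin} introduced the pseudo spectral gap and proved Bernstein inequalities in terms of it. Tilting a transition matrix is classical~\cite{miller}, and Moulos~\cite{moulos1} used the associated martingale for rested bandits. Splitting a vector into constant and mean-zero parts, in place of perturbation theory, appears in~\cite{healy,chung}. We use both ideas.

Short proofs of tail bounds are also known in terms of hitting times~\cite{moulos2}, the iterated Poincar\'e gap~\cite{huang} and the absolute spectral gap~\cite{kachaiev}. \textit{To use these here, one would still have to stitch the cycles into one trajectory, pass to the chain of consecutive pairs, and relate its mixing parameter to the pseudo spectral gap.} Working directly with closed loops avoids all three steps.

\section{System Model}
We recall the setting of~\cite{ztz}, writing the subscript $a$ for $\theta_a$ and $[K]$ for $\{1,\ldots,K\}$.

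\subsection{Restless Edge Node Model}
There are $K\ge2$ nodes, or arms. Their congestion states $(X_{a,t})_{t\ge1}$ are independent, irreducible and aperiodic Markov chains on a finite set $\mathcal{S}$, with arbitrary initial distributions. Arm $a$ has transition matrix $P_a$ and stationary distribution $\mu_a$. We do not need the exponential family structure assumed in~\cite{ztz}.

At update $t$ the scheduler pulls one arm $a$ and observes the delay $f(X_{a,t})$. Then every arm makes one transition. The function $f\ge0$ has minimum $\fmin$ and maximum $\fmax>\fmin$. Let $\mathcal{G}_t$ be the $\sigma$-field generated by the states of \emph{all} arms up to update $t$. By independence, each arm is a Markov chain with respect to $(\mathcal{G}_t)$.

Let $\mu_a^{\min}=\min_s\mu_a(s)$, and let $\Psi_a^{\max}$ be the largest mean time that arm $a$ takes to reach one state from another. We abbreviate
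\begin{align}
B_a\triangleq 1/\mu_a^{\min}+\Psi_a^{\max}\ge2.
\end{align}

\subsection{Problem Formulation}
Let $Y_a,Y_a'$ be two consecutive delays of arm $a$ in stationarity, and let $Q(y,y')=\frac12y^2+yy'$. Under zero waiting, the average AoI of arm $a$ is $\gamma_a=\E[Q(Y_a,Y_a')]/\E[Y_a]$. Put $\gamma^*=\min_a\gamma_a$. Dinkelbach's transformation~\cite{dinkelbach} replaces this ratio by the cost
\begin{align}
g_a&\triangleq\E[D(Y_a,Y_a',\gamma)]=\E[Y_a](\gamma_a-\gamma),\label{eq:g}\\
D(y,y',\gamma)&\triangleq Q(y,y')-\gamma y=y\big(\tfrac12y+y'-\gamma\big).
\end{align}
At $\gamma=\gamma^*$, the minimizers of $g_a$ are the age-optimal arms.

Since $\frac32\fmin\,y\le Q(y,y')\le\frac32\fmax\,y$, every $\gamma_a$ lies in $[\frac32\fmin,\frac32\fmax]$. Fix any $\gamma$ in this interval. The factor $\frac12y+y'-\gamma$ stays in an interval of length $\frac32(\fmax-\fmin)$ that contains $0$, and $0\le y\le\fmax+\fmin$. Hence all values of $D$ lie in an interval of length
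\begin{align}\label{eq:R}
R\triangleq\tfrac32(\fmax^2-\fmin^2).
\end{align}
As in~\cite{ztz}, the minimizer of $g_a$ is assumed unique and is labeled arm~$1$ in the analysis. The gaps are $\Lambda_a\triangleq g_a-g_1$.

\section{Age-Optimal BAI Algorithm}
This section restates Algorithms~1 and~2 of~\cite{ztz} and gives the one tail bound that we need.

\subsection{Markov Regeneration Sampling}
The \emph{regenerative state} $\tilde X_a$ is the state of arm $a$ at its first pull. As in~\cite{ztz}, a return of the observation $f(\tilde X_a)$ is taken to be a return to this state, which is the case when $f$ is one-to-one.

A \emph{block} of arm $a$ consists of pulling $a$ until $\tilde X_a$ has been seen twice within the block. The transitions between the two sightings form a closed loop, and only these are \emph{retained}. Let $T_a$ be the number of transitions of arm $a$ retained so far, let $\hat g_a$ be the average of $D(f(s),f(s'),\gamma)$ over these transitions $(s,s')$, and let $j=\sum_aT_a$.

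A block comprises a first pull, a possibly empty wait for $\tilde X_a$, and a return to $\tilde X_a$. By Kac's formula~\cite{durrett}, the mean return time to a state $s$ is $1/\mu_a(s)$. So, given the past,
\begin{align}\label{eq:block}
\text{a block of arm $a$ has mean length}\le 1+B_a.
\end{align}

\subsection{Age-Aware LUCB Algorithm}
\begin{definition}[Pseudo Spectral Gap~\cite{paulin}]
Let $\lambda_{a,k}$ be the operator norm of $P_a^k$ on the mean-zero functions in $L_2(\mu_a)$. Thus $1-\lambda_{a,k}^2$ is the spectral gap of $(P_a')^kP_a^k$, where $P_a'$ is the adjoint of $P_a$. The pseudo spectral gap is
\begin{align}
\beta_a\triangleq\max_{k\ge1}\,(1-\lambda_{a,k}^2)/k>0.
\end{align}
\end{definition}
Let $\beta^{\min}=\min_a\beta_a$ and $0<\bar\mu\le\min_a\mu_a^{\min}$. The confidence radius and exploration constant of~\cite{ztz} are
\begin{align}\label{eq:rad}
r_a=\sqrt{\frac{c\log(4jK/(\delta\bar\mu))}{T_a}},\quad
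c\ge\frac{96(\fmax^2-\fmin^2)^2}{\beta^{\min}}.
\end{align}
A \emph{round} is one pass through the loop of Algorithm~\ref{alg:lucb}, with ties broken by a fixed rule. The sample complexity $\tau_\delta$ counts all pulls, retained or not.

\begin{algorithm}[t]
\caption{Age-Aware LUCB~\cite{ztz}}\label{alg:lucb}
Initialize with one block of each arm, in a fixed order\;
\While{true}{
$h\gets\arg\min_{a}\hat g_a$\;
$l\gets\arg\min_{a\ne h}(\hat g_a-r_a)$\;
\lIf{$\hat g_h+r_h\le\hat g_l-r_l$}{\Return{$h$}}
Sample one block of $h$ and one block of $l$\;
}
\end{algorithm}

\begin{proposition}\label{prop:conc}
Let the arm of each block be chosen by any rule based on past observations. Fix an arm $a$, an integer $n\ge1$ and $x>0$. The probability that $T_a=n$ and $|\hat g_a-g_a|\ge x$ at the end of some block is at most
\begin{align}
2\exp\Big(-\frac{\beta_anx^2}{12R^2}\Big)\le2\exp\Big(-\frac{3.5\,nx^2}{c}\Big).
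\end{align}
\end{proposition}
\begin{IEEEproof}
Appendix~\ref{app:conc} proves the first bound. The second holds because $12R^2=27(\fmax^2-\fmin^2)^2$ and $96/27>3.5$.
\end{IEEEproof}

\section{Upper Bound on the Sample Complexity}\label{sec:upper}
We count in turn the rounds with a poor estimate, the blocks of each suboptimal arm, and the pulls. Write $L=\log(1/(\delta\bar\mu))$. Call a round \emph{typical} if, when it begins,
\begin{align}
|\hat g_a-g_a|<\varepsilon_a\triangleq\frac45\sqrt{\frac{c\log j}{T_a}}
\quad\text{for all }a\in[K].
\end{align}
The ratio $\varepsilon_a/r_a$ is the same for all arms and is at most $4/5$.

\begin{lemma}\label{lem:bad}
The number $N$ of atypical rounds satisfies $\E[N]\le9K$. Moreover, the event $\mathcal{E}$ that $|\hat g_a-g_a|<r_a$ for all arms in all rounds has probability at least $1-\delta$.
\end{lemma}
\begin{IEEEproof}
Each value $j\ge2$ occurs in at most one round, and in that round $T_a\in[j]$. Summing Proposition~\ref{prop:conc} over $j$, $a$ and $n\in[j]$ gives
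\begin{align}
\E[N]&\le2K\sum_{j\ge2}j\cdot j^{-2.24}\le9K,\\
\mathbb{P}(\mathcal{E}^{\mathrm c})&\le2K\sum_{j\ge2}j\Big(\frac{\delta\bar\mu}{4jK}\Big)^{3.5}\le\delta,
\end{align}
where $2.24=3.5\cdot(4/5)^2$.
\end{IEEEproof}

To keep expectations finite, cut the algorithm off after a fixed number of rounds. In this shortened run, let $\tau$ be the number of pulls and $n_a$ the number of blocks of arm $a$ after initialization. Then $\tau\ge2K$, and $\E[\tau]<\infty$ by \eqref{eq:block}. Below, $C$ is a finite constant that may change from line to line and depends on neither $\delta$ nor the cutoff.

\begin{lemma}\label{lem:pairs}
On every sample path, each arm $a\ne1$ satisfies
\begin{align}
n_a\le\frac{16cL}{\Lambda_a^2}+C\log\tau+N.
\end{align}
\end{lemma}
\begin{IEEEproof}
Consider the $i$th typical round that samples a given pair $(h,l)$. When it begins, $T_h,T_l\ge i$ and $j\le\tau$.

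Suppose $h=1$. The algorithm has not stopped, so $\hat g_1+r_1>\hat g_l-r_l$. Therefore
\begin{align}\label{eq:right}
\Lambda_l\le2r_1+2r_l\le4\sqrt{c\,(L+\log(4K\tau))/i}.
\end{align}

Suppose $h\ne1$. Then arm $1$ was a candidate for $l$, so
\begin{align}
g_l-\tfrac95r_l\le\hat g_l-r_l\le\hat g_1-r_1\le g_1-\tfrac15r_1.
\end{align}
As $g_1\le g_l$, this gives $r_1\le9r_l$, that is, $\varepsilon_1\le9\varepsilon_l$. Since $\hat g_h\le\hat g_1$, we obtain a bound that does not involve $L$:
\begin{align}\label{eq:wrong}
\Lambda_h\le\varepsilon_h+\varepsilon_1\le\varepsilon_h+9\varepsilon_l\le8\sqrt{c\,(\log\tau)/i}.
\end{align}

By \eqref{eq:right}, at most $16c(L+\log(4K\tau))/\Lambda_a^2$ typical rounds sample the pair $(1,a)$. By \eqref{eq:wrong}, at most $C\log\tau$ typical rounds sample a pair with $h\ne1$. Every other round that samples $a$ is atypical.
\end{IEEEproof}

The next lemma converts blocks into pulls, including the pulls of the best arm.

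\begin{lemma}\label{lem:clock}
The number of pulls satisfies
\begin{align}
\E[\tau]\le C+3\sum_{a\ne1}B_a\,\E\bigg[\frac{n_a}{\mu_1(\tilde X_1)}\bigg].
\end{align}
\end{lemma}
\begin{IEEEproof}
Let initialization end at update $\tau_0$, and write $\E_0=\E[\,\cdot\mid\mathcal{G}_{\tau_0}]$. Let $U$ be the number of later pulls of suboptimal arms. Whether a block is played is decided before it begins, so \eqref{eq:block} and $1+B_a\le\frac32B_a$ give
\begin{align}\label{eq:U}
\E_0[U]\le\tfrac32\sum_{a\ne1}B_a\,\E_0[n_a].
\end{align}

Let $\sigma_0<\sigma_1<\cdots$ be the updates after $\tau_0$ at which arm $1$ is in state $\tilde X_1$, whether pulled or not. Let $V$ of them be at most $\tau$. At most $U$ of these $V$ visits occur while another arm is pulled. The rest occur in blocks of arm $1$, two per block. Each such block shares its round with a suboptimal block, which has at least two pulls. Hence $V\le2U$.

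Now $\tau<\sigma_V=\sigma_0+\sum_{i\ge0}(\sigma_{i+1}-\sigma_i)\mathbf{1}\{\sigma_i\le\tau\}$, and $\{\sigma_i\le\tau\}\in\mathcal{G}_{\sigma_i}$. The strong Markov property and Kac's formula yield
\begin{align}
\E_0[\tau]\le\E_0[\sigma_0]+\frac{\E_0[V]}{\mu_1(\tilde X_1)}
\le\E_0[\sigma_0]+\frac{2\,\E_0[U]}{\mu_1(\tilde X_1)}.
\end{align}
Insert \eqref{eq:U} and take expectations, using $\E[\sigma_0]\le\E[\tau_0]+1+\Psi_1^{\max}\le C$.
\end{IEEEproof}

Define $\kappa\triangleq\E[1/\mu_1(\tilde X_1)]$, so that $\kappa\le1/\bar\mu$. If arm $1$ is stationary, as in the traffic model of~\cite{ztz}, then $\kappa=|\mathcal{S}|$. Indeed, the time of its first pull depends only on the other arms, so $\tilde X_1$ has law $\mu_1$.

\begin{theorem}[Sample Complexity]\label{thm:main}
For every $\delta\in(0,1)$, Algorithm~\ref{alg:lucb} stops almost surely, returns arm $1$ with probability at least $1-\delta$, and satisfies
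\begin{align}\label{eq:main}
\E[\tau_\delta]\le64c\kappa\sum_{a\ne1}
\frac{1/\mu_a^{\min}+\Psi_a^{\max}}{\Lambda_a^2}\log\frac1{\delta\bar\mu}+C,
\end{align}
where $C$ does not depend on $\delta$. In particular, \eqref{eq:target} holds.
\end{theorem}
\begin{IEEEproof}
Put $H=\sum_{a\ne1}B_a/\Lambda_a^2$. Since $1/\mu_1(\tilde X_1)$ is bounded, Lemmas~\ref{lem:bad}--\ref{lem:clock} give
\begin{align}
\E[\tau]&\le48c\kappa HL+C\,\E[\log\tau]+C\nn
&\le48c\kappa HL+\tfrac14\E[\tau]+C.
\end{align}
As $\E[\tau]$ is finite, $\E[\tau]\le64c\kappa HL+C$. Removing the cutoff by monotone convergence proves \eqref{eq:main}, and hence $\tau_\delta<\infty$ almost surely. On $\mathcal{E}$, the returned arm $h$ satisfies
\begin{align}
g_h<\hat g_h+r_h\le\hat g_a-r_a<g_a\quad\text{for all }a\ne h,
\end{align}
so $h=1$.
\end{IEEEproof}

In~\cite{ztz}, the bound on the expectation is qualified as holding with probability at least $1-\delta$. Theorem~\ref{thm:main} discards no event. It also covers the conditional reading, since $\E[\tau_\delta\mid\mathcal{E}]\le\E[\tau_\delta]/(1-\delta)$.

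The proof uses the estimates only through Proposition~\ref{prop:conc}. It therefore applies as well to a variant with no search for $\gamma^*$.

\begin{corollary}\label{cor:ratio}
Suppose that $\fmin>0$ and that the age-optimal arm is unique. Let $\hat\gamma_a=\sum Q(f(s),f(s'))/\sum f(s)$, with both sums over the retained transitions of arm $a$. Run Algorithm~\ref{alg:lucb} with $\fmin\,\hat\gamma_a$ in place of $\hat g_a$. Then Theorem~\ref{thm:main} holds with the gaps taken at $\gamma^*$ and with $64$ replaced by $64(\fmax/\fmin)^2$.
\end{corollary}
\begin{IEEEproof}
The verification is in Appendix~\ref{app:ratio}.
\end{IEEEproof}

\section{Case Study}
The constant implied in \eqref{eq:target} is left unspecified in~\cite{ztz}, and ours is $64c\kappa$. The following example, which is not part of the proof, shows that neither $c$ nor $\kappa$ can be dropped when initial distributions are arbitrary.

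Take $K=2$, $\mathcal{S}=\{0,1\}$, $f(s)=s$ and $\gamma=\gamma^*$. Whatever its current state, arm $1$ moves to state $1$ with probability $p\le1/4$, and arm $2$ does so with probability $1/2$. Both belong to the exponential family of~\cite{ztz} with the uniform base matrix. Here $\gamma^*=\frac12+p$, $\Lambda_2=\frac12(\frac12-p)\ge\frac18$ and $B_2=4$, so $H\le256$. Also $\beta^{\min}=1$, so any $c\ge96$ is allowed.

Let arm $1$ start in state $1$ and be pulled first, so that $\kappa=1/p$. Stopping requires $r_2\le|\hat g_1-\hat g_2|\le R=3/2$, and thus $T_2\ge4cL/9$. The two arms receive equally many blocks, and their loops have mean lengths $\kappa$ and $2$. At termination, therefore,
\begin{align}
\E[\tau_\delta]\ge\E[T_1]=\frac{\kappa}{2}\,\E[T_2]\ge\frac29\,c\kappa L.
\end{align}
On this family, the leading term of \eqref{eq:main} is tight up to an absolute factor, uniformly in $p$ and $c$.

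\section{Conclusion}
The sample complexity bound of Zhou, Tan and Zhang follows from one martingale, a count of rounds by pairs, and Kac's formula. The proof keeps their algorithm and constants, establishes correctness, and bounds the unconditional expectation. It depends on the scheduler recognizing a return to the regenerative state, so noisy emissions would need a further idea.

\appendices
\section{Proof of Proposition~\ref{prop:conc}}\label{app:conc}
We use two textbook facts. By the Perron--Frobenius theorem, an irreducible nonnegative matrix has a positive eigenvalue with a strictly positive right eigenvector~\cite{horn}. By Ville's inequality, a nonnegative martingale started at $1$ ever reaches a level $y>0$ with probability at most $1/y$~\cite{durrett}.

Drop the index $a$ and put $\phi(s,s')=D(f(s),f(s'),\gamma)-g$. By \eqref{eq:R}, $|\phi|\le R$, so we may assume $x\le R$. Fix either sign in $\alpha=\pm\beta x/(6R^2)$. Choose $\rho>0$ and $v>0$ such that $\sum_s\mu(s)v(s)^2=1$ and
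\begin{align}\label{eq:eigen}
\sum_{s'}P(s'|s)\,e^{\alpha\phi(s,s')}\,v(s')=\rho\,v(s),\quad s\in\mathcal{S}.
\end{align}

\textit{Step 1: The eigenvalue.}
Let $k$ attain the maximum that defines $\beta$, and write $\lambda=\lambda_k$. Then $k\beta\le1$ and $1-\lambda\ge k\beta/2$. For a stationary copy $\xi_0,\ldots,\xi_k$ of the chain, set
\begin{align}
W=v(\xi_0)v(\xi_k),\qquad Z=\alpha\sum_{i=0}^{k-1}\phi(\xi_i,\xi_{i+1}).
\end{align}
Then $\E[Z]=0$ and $|Z|\le z\triangleq k|\alpha|R\le1$. Iterating \eqref{eq:eigen} $k$ times, multiplying by $\mu(s)v(s)$ and summing over $s$ gives $\rho^k=\E[We^Z]$.

Write $v=\bar v+w$, where $\bar v$ is the $\mu$-mean of $v$. Let $d$ be the $L_2(\mu)$ norm of $w$, so that $\bar v^2+d^2=1$. Since $W-\bar v^2=w(\xi_0)v(\xi_k)+\bar v\,w(\xi_k)$, the Cauchy--Schwarz inequality gives
\begin{align}
\E[W]&=\bar v^2+\langle w,P^kw\rangle_\mu\le1-(1-\lambda)d^2\le1,\\
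\E[WZ]&=\E[(W-\bar v^2)Z]\le2zd.
\end{align}
Using $W>0$ and $e^Z\le1+Z+z^2$, and completing the square in $d$, we get
\begin{align}
\rho^k&\le1-(1-\lambda)d^2+2zd+z^2\nn
&\le1+\frac{z^2}{1-\lambda}+z^2\le\exp\Big(\frac{3z^2}{k\beta}\Big).
\end{align}
Hence $\rho\le\exp(3\alpha^2R^2/\beta)=\exp(|\alpha|x/2)$.

\textit{Step 2: The martingale.}
Let $I_t=1$ if the arm is pulled at update $t$ and $\tilde X$ has by then been seen exactly once in the current block, and let $I_t=0$ otherwise. Thus $I_t$ is $\mathcal{G}_t$-measurable, and it indicates that the transition $(X_t,X_{t+1})$ is retained. By \eqref{eq:eigen},
\begin{align}
M_t=\prod_{i<t:\,I_i=1}\frac{e^{\alpha\phi(X_i,X_{i+1})}\,v(X_{i+1})}{\rho\,v(X_i)}
\end{align}
is a nonnegative $(\mathcal{G}_t)$-martingale with $M_1=1$. At the end of any block the retained transitions form closed loops, so the factors $v$ cancel and
\begin{align}
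M_t=\rho^{-T}\exp\big(\alpha T(\hat g-g)\big).
\end{align}
If at that moment $T=n$ and $\alpha(\hat g-g)\ge|\alpha|x$, then Step~1 gives
\begin{align}
M_t\ge\exp(n|\alpha|x/2)=\exp\big(\beta nx^2/(12R^2)\big).
\end{align}
Ville's inequality, applied once for each sign of $\alpha$, proves the proposition.

\section{Proof of Corollary~\ref{cor:ratio}}\label{app:ratio}
Apply Proposition~\ref{prop:conc} to arm $a$ with $\gamma=\gamma_a$. For this choice, $g_a=0$ and $\hat g_a=\bar Y_a(\hat\gamma_a-\gamma_a)$, where $\bar Y_a\ge\fmin$ is the average retained delay. So the tail bound also holds for $|\fmin\,\hat\gamma_a-\fmin\,\gamma_a|$, and Section~\ref{sec:upper} applies unchanged to the costs $\fmin\,\gamma_a$. By \eqref{eq:g}, their gaps satisfy $\fmin\,(\gamma_a-\gamma^*)\ge(\fmin/\fmax)\Lambda_a$, with $\Lambda_a$ taken at $\gamma^*$.

\end{document}
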